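\documentclass[hidelinks,onefignum,onetabnum,final]{siamart220329}
\usepackage{amsmath,amssymb}
\newsiamremark{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm d}

\title{Global convergence of a preconditioned quasi-Grassmannian gradient flow and its explicit discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-Grassmannian gradient flow of Wang and Zhou computes $N$ eigenpairs of a self-adjoint elliptic operator without orthogonalization. Its analysis rests on a solution formula that is lost under preconditioning. We prove that orthogonality is still recovered for every uniformly positive preconditioner, whatever its quality. The preconditioned flow, and its explicit Euler scheme with mesh-independent steps, converge to an orthonormal basis of an invariant subspace from every initial block of full rank on whose span the shifted operator is negative definite. For a fixed symmetric preconditioner and constant steps, the limit belongs to the $N$ smallest eigenvalues for almost every such block. If the shift lies in the gap after the $N$th eigenvalue, this holds for every such block, and a determinantal error measure decays from time zero at an explicit rate. The rate is sharp for the flow and does not involve the gaps among the wanted eigenvalues. With the shift inside the gap and a symmetric preconditioner, we also bound the time needed from a suitably small random start. The bound is logarithmic in $N$ for the flow and polynomial in $N$ for the scheme in exact arithmetic.
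\end{abstract}

\section{Introduction}
Electronic structure calculations and many other applications require a large number of eigenpairs of a self-adjoint operator \cite{saad}. Block eigensolvers keep their iterates orthonormal by QR or Rayleigh--Ritz steps, and these steps take a growing share of the work as the number $N$ of eigenpairs increases.

Gradient flows that preserve orthonormality avoid such steps \cite{chu,dai}. Wang and Zhou \cite{wz} went further and dropped the constraint on the initial data. For an elliptic operator $\cH$, shifted so that its eigenvalues satisfy $\lambda_1\leqslant\dots\leqslant\lambda_N<0$, they studied the flow $\dot U=-(\cH U-UU^\top\cH U)$, an infinite-dimensional form of Oja's flow \cite{oja,yan}. From a closed formula for the solution they deduced that $U^\top U\to I_N$ whenever $U_0^\top\cH U_0<0$. They also proved convergence to the lowest eigenspace from nearby data.

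The unboundedness of $\cH$ is the main obstacle to turning this model into an algorithm. The predictor--corrector scheme of \cite{wz2} is proved to converge near the solution, with steps limited by the largest eigenvalue of the discretized operator. The method of \cite{wz3} works with the inverse operator. The usual remedy in large computations is a preconditioner $\cK$, such as one multigrid cycle. It leads to the flow
\begin{equation}\label{flow}
\frac{\dd U}{\dd t}=-\cK\left(\cH U-UU^\top\cH U\right)
\end{equation}
and to the explicit iteration
\begin{equation}\label{iter}
U_{n+1}=U_n-\tau_n\cK\left(\cH U_n-U_nU_n^\top\cH U_n\right).
\end{equation}
This iteration needs no orthogonalization, no projected eigenproblem and no inversion of a mass matrix. However, when $\cK$ does not commute with $\cH$, the solution formula is lost and even orthonormal data leave the Stiefel manifold. It is then unclear whether orthogonality is recovered at all.

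In this paper we give a global convergence theory for \eqref{flow} and \eqref{iter}. We assume only that $\cK$ approximates $(\cH+c)^{-1}$, where $c\geqslant2|\lambda_1|$, with some finite condition number $\kappa$; see \eqref{P}. We call $U$ admissible if $U^\top\cH U<0$. The main results are the following.
\begin{itemize}
\item From every admissible initial value, the flow converges exponentially to an orthonormal basis of an invariant subspace. So does the iteration, with steps that are bounded below and limited only by the current Gram matrix (Theorem~\ref{thm:conv}). For a fixed symmetric $\cK$ and constant steps, the limit belongs to the $N$ smallest eigenvalues for almost every admissible initial value (Theorem~\ref{thm:generic}).

\item If $\lambda_N<0\leqslant\lambda_{N+1}$, there are no exceptional admissible data. The quantity
\[
\Xi(U)=\frac{|\lambda_1\cdots\lambda_N|}{\det(-U^\top\cH U)}\,e^{\tr(U^\top U-I_N)}-1
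\]
controls the errors in orthogonality, in the Ritz values and in the subspace. Theorem~\ref{thm:rate} shows that
\[
\Xi(U(t))\leqslant\exp\Big(-\frac{2|\lambda_N|}{\kappa c}\,t\Big)\,\Xi(U_0)\qquad\text{for every admissible }U_0 .
\]
The constant is sharp. Each step of the iteration obeys a corresponding bound, which loses a factor of about five in the rate.

\item If $\lambda_N<0<\lambda_{N+1}$ and $\cK$ is fixed and symmetric, no initial approximation is needed. From a random start of suitably small scale, with high probability, the flow reaches a given accuracy in a time that is quadratic, up to logarithms, in $\kappa$ and in $c/\min\{|\lambda_N|,\lambda_{N+1}\}$. This time is logarithmic in $N$ and in the dimension of the discretization. The iteration needs polynomially many steps (Theorem~\ref{thm:random}).
\end{itemize}

The function $\log(1+\Xi)$ is not new. For positive definite matrices it is, up to normalization, the information criterion of Miao and Hua \cite{miao}, and related Lyapunov functions for Oja's rule appear in \cite{plumbley}. Our main tool is a sharp gradient inequality for this function in the dual energy norm, valid on the whole admissible set (Proposition~\ref{prop:key}). It can be viewed as a non-orthogonal form of the Temple--Lehmann bounds \cite{lehmann}. For symmetric $\cK$, a change of inner product turns \eqref{flow} into a Hebbian rule for a matrix pencil of the kind proposed in \cite{chatterjee}. The rate analysis of this rule in \cite{chen} assumes that the two matrices commute. Preconditioned flows for a single vector are studied in \cite{embree}.

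The classical theory of preconditioned block eigensolvers includes the sharp bounds of Knyazev and Neymeyr \cite{kn} and the cluster robust bounds of \cite{ovt,zn}. It concerns methods with a Rayleigh--Ritz step in each iteration, and it requires a good initial subspace. For one vector, the initial condition is weakened in \cite{aksv} by an amount that depends on the preconditioner. Orbital minimization \cite{lu} and trace-penalty minimization \cite{wen} avoid orthogonalization and can be preconditioned freely. We know of no earlier global rate for an orthogonalization-free block method under a general preconditioner.

Section~2 fixes the notation and the assumptions. Section~3 establishes well-posedness, the stability of the iteration and the gradient inequality. Section~4 contains the convergence theorems, and Section~5 discusses their limits. The lemmas are proved in the Appendix.

\section{Preliminaries}
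\subsection{Notation}
Let $\Omega$ be a bounded domain, and let $\cX$ be a closed subspace of $H_0^1(\Omega)$ of dimension greater than $N$. Thus $\cX$ may be $H_0^1(\Omega)$ itself or any conforming discretization space. We embed $\cX$ in its dual $\cX'$ through the $L^2$ inner product.

For $F=(f_1,\dots,f_N)\in(\cX')^N$ and $U=(u_1,\dots,u_N)\in\cX^N$, put
\[
F^\top U=\big(\langle f_i,u_j\rangle\big)_{i,j=1}^N,\qquad U^\top F=(F^\top U)^\top,\qquad\langle F,U\rangle=\tr(F^\top U).
\]
We write $\|\cdot\|$ for the $L^2$, Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm. The squared norm of a block is the sum of the squared norms of its columns. Inequalities between symmetric matrices or operators are meant in the sense of quadratic forms, and $I=I_N$.

\subsection{Eigenvalue problem and preconditioners}
As in \cite{wz}, the operator $\cH:\cX\to\cX'$ is bounded and symmetric and satisfies G\aa rding's inequality. It has eigenvalues $\lambda_1\leqslant\lambda_2\leqslant\cdots$ with no finite accumulation point, and a complete $L^2$-orthonormal system of eigenfunctions $v_i$. We seek an orthonormal basis of an invariant subspace belonging to $\lambda_1,\dots,\lambda_N$. Throughout, the operator is shifted so that $\lambda_N<0$. We say that \emph{the shift lies in the gap} if also $\lambda_{N+1}\geqslant0$.

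Fix
\begin{equation}\label{c}
c\geqslant2|\lambda_1|,\qquad\cL=\cH+c,\qquad\gamma=|\lambda_N|/c .
\end{equation}
Then $\|u\|_\cL^2=\langle\cL u,u\rangle$ and $\|f\|_*^2=\langle f,\cL^{-1}f\rangle$ define equivalent norms on $\cX$ and $\cX'$. A \emph{preconditioner with condition number} $\kappa\geqslant1$ is a linear map $\cK:\cX'\to\cX$ such that
\begin{equation}\label{P}
\kappa^{-1}\|f\|_*^2\leqslant\langle f,\cK f\rangle,\qquad\|\cK f\|_\cL^2\leqslant\langle f,\cK f\rangle\qquad\forall f\in\cX'.
\end{equation}
The second condition implies $\langle f,\cK f\rangle\leqslant\|f\|_*^2$. For symmetric $\cK$, \eqref{P} says that $\kappa^{-1}\cL^{-1}\leqslant\cK\leqslant\cL^{-1}$. Symmetry is assumed only where we say so. For example, if a linear solver $\widetilde\cK$ for $\cL$ contracts the error in $\|\cdot\|_\cL$ by a factor $q<1$, then $\widetilde\cK/2$ satisfies \eqref{P} with $\kappa=2/(1-q)$.

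Replacing $(\cH,\cK)$ by $(\cH/c,c\cK)$ changes neither \eqref{flow} and \eqref{iter} nor $\kappa$, $\gamma$ and $\Xi$. \emph{From now on $c=1$.} We write
\[
\cA=-\cH=1-\cL,\qquad a_i=-\lambda_i,\qquad V=(v_1,\dots,v_N),\qquad\Lambda=\operatorname{diag}(a_1,\dots,a_N).
\]
Thus $\gamma=a_N$ and $a_i\leqslant1/2$. Expansion in eigenfunctions gives
\begin{equation}\label{norms}
\|u\|^2\leqslant2\|u\|_\cL^2,\qquad\|u\|_*^2\leqslant2\|u\|^2,\qquad\|\cA u\|_*\leqslant\|u\|_\cL .
\end{equation}

\section{A preconditioned quasi-Grassmannian gradient flow model}
For $U\in\cX^N$, define
\[
G=U^\top U,\qquad M=U^\top\cA U,\qquad R=\cA U-UM .
\]
The residual $R$ is the negative of the extended Grassmann gradient of \cite{wz}. The flow reads $\dot U=\cK R(U)$, and the iteration reads $U_{n+1}=U_n+\tau_n\cK R(U_n)$. The admissible set is the open set
\[
\cU=\{U\in\cX^N:M>0\}.
\]
On $\cU$ we have
\begin{equation}\label{adm}
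M\leqslant G/2,\qquad U^\top\cL U=G-M\leqslant G,\qquad U^\top R=(I-G)M .
\end{equation}
By the last identity, every equilibrium in $\cU$ is an orthonormal basis of an invariant subspace.

\subsection{Well-posedness}
On $\cU$, define
\[
\Phi(U)=\tr(G-I)-\log\det M+\log\det\Lambda,\qquad D(U)=\|RM^{-1/2}\|_*^2 ,
\]
so that $\Xi=e^\Phi-1$. Let $g_j$ be the eigenvalues of $G$. Let $\rho_1\geqslant\dots\geqslant\rho_N>0$ be the eigenvalues of $T=G^{-1/2}MG^{-1/2}$, that is, the Ritz values of $\cA$ on the span of $U$. The min-max principle gives $\rho_j\leqslant a_j$. With $\omega(x)=x-1-\log x$,
\begin{equation}\label{split}
\Phi=\varphi+\psi,\qquad\varphi=\sum_{j=1}^N\omega(g_j)\geqslant0,\qquad\psi=\sum_{j=1}^N\log\frac{a_j}{\rho_j}\geqslant0 .
\end{equation}
Hence $\Phi(U)=0$ exactly when $U$ solves the eigenvalue problem. The next lemma shows that $\Phi$, and therefore $\Xi\geqslant\Phi$, controls the usual errors.

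\begin{lemma}\label{lem:basic}
Let $U\in\cU$, and let $\Theta$ be the diagonal matrix of $L^2$ principal angles between the spans of $U$ and $V$. Then
\begin{gather*}
\|G\|_2\leqslant2(1+\Phi),\qquad\|G-I\|^2\leqslant4(1+\Phi)\Phi,\\
\sum_{j=1}^N\frac{a_j-\rho_j}{a_j}\leqslant\Phi,\qquad(a_N-a_{N+1})\|\sin\Theta\|^2\leqslant a_1\Phi .
\end{gather*}
Each set $\{U\in\cU:\Phi(U)\leqslant b\}$ is closed and bounded in $\cX^N$, and $M$ is uniformly positive definite on it.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\begin{theorem}\label{thm:wp}
For every $U_0\in\cU$, the flow \eqref{flow} has a unique solution $U\in C^1([0,\infty);\cX^N)$. It stays in $\cU$ and satisfies
\begin{equation}\label{diss}
\frac{\dd}{\dd t}\Phi(U)\leqslant-\frac2\kappa D(U).
\end{equation}
\end{theorem}
\begin{proof}
The vector field is a continuous polynomial map on $\cX^N$, so there is a unique local solution. Since $RM^{-1}=\cA UM^{-1}-U$,
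\begin{equation}\label{grad}
\Phi'(U)[X]=2\tr(U^\top X)-2\tr(M^{-1}U^\top\cA X)=-2\tr(M^{-1}R^\top X).
\end{equation}
Take $X=\cK R$ and apply \eqref{P} to the columns of $RM^{-1/2}$. This gives \eqref{diss} as long as $U\in\cU$. By Lemma~\ref{lem:basic}, the solution stays in a closed bounded subset of $\cU$, and so it is global.
\end{proof}

\subsection{Explicit discretization}
The Hessian of $\Phi$ is unbounded near the boundary of $\cU$. Nevertheless, the step size need not depend on the distance to the boundary.

\begin{lemma}\label{lem:descent}
Let $U\in\cU$, $s=\max\{1,\|G\|_2\}$ and $0<\tau\leqslant1/(16s^2)$. Then $U_+=U+\tau\cK R$ lies in $\cU$, and
\[
\Phi(U_+)\leqslant\Phi(U)-\frac25\min\Big\{1,\frac\tau\kappa D(U)\Big\}.
\]
Moreover, $\|(U_+-U)^\top(U_+-U)\|_2\leqslant6\tau^2s^3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

We therefore run \eqref{iter} with steps
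\begin{equation}\label{step}
0<\tau_n\leqslant\frac1{16\max\{1,\|U_n^\top U_n\|_2\}^2}.
\end{equation}
For $U_0\in\cU$, the iterates stay in $\cU$ and $\Phi(U_n)$ is nonincreasing. By Lemma~\ref{lem:basic}, every constant step $\tau\leqslant1/(64(1+\Phi(U_0))^2)$ satisfies \eqref{step}. Neither bound involves the mesh or $\kappa$. Unless we call $\cK$ fixed, it may change from step to step, provided that $\kappa$ stays the same.

\subsection{A global gradient inequality}
\begin{proposition}\label{prop:key}
If the shift lies in the gap, then for all $U\in\cU$,
\begin{equation}\label{key}
D(U)\geqslant\sum_{j=1}^N(a_j-\rho_j)+\tr\big(T(I-G)^2\big)\geqslant\gamma\big(1-e^{-\Phi(U)}\big).
\end{equation}
\end{proposition}
\begin{proof}
Put $\hat U=UM^{-1/2}$ and $\hat R=RM^{-1/2}=\cA\hat U-\hat UM$. Then $\hat U^\top\cA\hat U=I$. Since $a_i\leqslant0$ for $i>N$, the matrix $Y=\Lambda^{1/2}V^\top\hat U$ satisfies $Y^\top Y\geqslant I$.

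Take a polar decomposition $Y(I-M)=OS$, with $O$ orthogonal and $S\geqslant0$. Then $S^2\geqslant(I-M)^2$. The square root is operator monotone, so
\begin{equation}\label{polar}
S\geqslant|I-M|\geqslant I-M .
\end{equation}
We test the dual norm with $X=F-\hat UM$, where $F=V\Lambda^{1/2}O$:
\[
D(U)\geqslant2\langle\hat R,X\rangle-\|X\|_\cL^2=2\langle\hat R,X\rangle-\|X\|^2+\langle\cA X,X\rangle .
\]
With $p=\tr(F^\top\hat UM)$, the three terms are given by
\begin{align*}
\langle\hat R,X\rangle&=\tr(O^\top\Lambda Y)-\tr M-p+\tr(GM),\\
\|X\|^2&=\tr\Lambda-2p+\tr(GM),\\
\langle\cA X,X\rangle&=\tr\Lambda^2-2\tr(O^\top\Lambda YM)+\tr M^2 .
\end{align*}
Set $\tilde\Lambda=O^\top\Lambda O>0$. Adding the terms and using \eqref{polar}, we obtain
\begin{align*}
D(U)&\geqslant2\tr(\tilde\Lambda S)-\tr\Lambda-2\tr M+\tr(GM)+\tr\Lambda^2+\tr M^2\\
&\geqslant\tr\Lambda-2\tr M+\tr(GM)+\|\tilde\Lambda-M\|^2 .
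\end{align*}
Since $\tr(T(I-G)^2)=\tr T-2\tr M+\tr(GM)$, the first inequality in \eqref{key} follows.

For the second, we use that $x\mapsto1-e^{-x}$ is subadditive on $[0,\infty)$. By \eqref{split},
\[
\sum_j(a_j-\rho_j)\geqslant a_N\sum_j\Big(1-\frac{\rho_j}{a_j}\Big)\geqslant a_N(1-e^{-\psi}),\qquad\rho_N\geqslant a_Ne^{-\psi}.
\]
The inequality $e^{1-x}\geqslant2-x$ gives $(1-x)^2\geqslant1-xe^{1-x}=1-e^{-\omega(x)}$ for $x>0$. Hence
\[
\tr\big(T(I-G)^2\big)\geqslant\rho_N\sum_j(1-g_j)^2\geqslant a_Ne^{-\psi}(1-e^{-\varphi}).
\]
The two lower bounds add up to $a_N(1-e^{-\psi-\varphi})$.
\end{proof}

\section{Asymptotic behavior}
We first treat an arbitrary shift with $\lambda_N<0$. We then give explicit global bounds for a shift in the gap, first for admissible data and then for random data.

\subsection{Asymptotic orthogonality}
\begin{lemma}\label{lem:loj}
Every equilibrium $\bar U\in\cU$ has a neighborhood on which $|\Phi(U)-\Phi(\bar U)|\leqslant C\|R(U)\|_*^2$ for some constant $C$. If $\Phi(\bar U)=0$ and $a_N>a_{N+1}$, then $D(U)\geqslant(\gamma_1-o(1))\Phi(U)$ as $U\to\bar U$, where
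\[
\gamma_1=\min\Big\{\frac{a_N-a_{N+1}}{1-a_{N+1}},\,2a_N\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:loj}.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $U_0\in\cU$. Then the solution of \eqref{flow} converges exponentially in $\cX^N$ to a limit $U_\infty$ with
\[
U_\infty^\top U_\infty=I,\qquad\cH U_\infty=U_\infty\big(U_\infty^\top\cH U_\infty\big).
\]
The same holds for \eqref{iter} if the steps satisfy \eqref{step} and $\inf_n\tau_n>0$.
\end{theorem}
\begin{proof}
On the sublevel set of $U_0$, the function $D$ is bounded and comparable to $\|R\|_*^2$. For the iteration, Lemma~\ref{lem:descent} therefore gives
\begin{equation}\label{suff}
\|R(U_n)\|_*^2\leqslant C\big(\Phi(U_n)-\Phi(U_{n+1})\big).
\end{equation}
Thus $\Phi(U_n)$ decreases to a limit $\Phi_\infty$, and $R(U_n)\to0$. We have
\[
U=\cL^{-1}U(I-M)-\cL^{-1}R,
\]
and $\cL^{-1}$ is compact on $\cX$. Hence $(U_n)$ is precompact. Its limit points form a compact set of equilibria in $\cU$, on which $\Phi=\Phi_\infty$.

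Cover this set by finitely many of the neighborhoods in Lemma~\ref{lem:loj}. For large $n$ we get $\Phi(U_n)-\Phi_\infty\leqslant C\|R(U_n)\|_*^2$. By \eqref{suff}, both $\Phi(U_n)-\Phi_\infty$ and $\|R(U_n)\|_*$ decay geometrically. Since $\|U_{n+1}-U_n\|_\cL\leqslant\|R(U_n)\|_*$, the iterates converge geometrically. The limit is orthonormal by \eqref{adm}.

For the flow, $\|R(U(t))\|_*^2$ is integrable by \eqref{diss} and is Lipschitz in $t$, so it tends to zero. The same argument shows that $\Phi(U(t))-\Phi_\infty$ decays exponentially. Finally,
\[
\int_t^{t+1}\|\dot U\|_\cL\,\dd r\leqslant C\big(\Phi(U(t))-\Phi_\infty\big)^{1/2}
\]
by \eqref{diss} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
The sign condition in \eqref{P} cannot be dropped. Let $\cK$ be a matrix of order at least two with $f^\top\cK f<0$ for a unit vector $f$. Take a unit vector $v\perp f$, and put $J=I+rff^\top$ and $\cA=\frac12I+vv^\top-J$ with $r>0$. For $N=1$ the shift lies in the gap, and $v$ is the wanted eigenvector. The linearization of the flow at $v$ is $-\cK J$. Its trace is positive for large $r$, so $v$ is unstable.
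\end{remark}

\subsection{Selection of the lowest eigenspace}
Call a set $S\subset\cX^N$ \emph{thin} if there is a nonempty open cone that contains no difference of two points of $S$.

\begin{lemma}\label{lem:thin}
A thin set is nowhere dense and is null for every nondegenerate Gaussian measure on $\cX^N$. Its preimage under a $C^1$ map with invertible derivative is a countable union of thin sets.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

The next proof adapts the familiar argument that gradient methods avoid strict saddles \cite{lee}.

\begin{theorem}\label{thm:generic}
Let $\cK$ be fixed and symmetric. Consider either the flow on $\mathcal O=\cU$, or the iteration on $\mathcal O=\{U\in\cU:\Phi(U)<b\}$ with a constant step $\tau\leqslant1/(64(1+b)^2)$. Then $\Phi(U_\infty)=0$ for all $U_0\in\mathcal O$ outside a meager set that is null for every nondegenerate Gaussian measure. If also $\lambda_N<\lambda_{N+1}$, then for these data, respectively,
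\[
\limsup_{t\to\infty}\Phi(U(t))^{1/t}\leqslant e^{-2\gamma_1/\kappa},\qquad\limsup_{n\to\infty}\Phi(U_n)^{1/n}\leqslant1-\frac{2\tau\gamma_1}{5\kappa}.
\]
\end{theorem}
\begin{proof}
Let $\cT:\mathcal O\to\mathcal O$ be the time-one map of the flow or one step of the iteration. We have
\begin{equation}\label{DR}
R'(U)X=\cA X-XM-U(X^\top\cA U+U^\top\cA X).
\end{equation}
By \eqref{norms} and \eqref{adm}, $\|\cK R'(U)X\|_\cL\leqslant(1+s+2\sqrt2s)\|X\|_\cL\leqslant5s\|X\|_\cL$, where $s=\max\{1,\|G\|_2\}$. Since $5s\tau<1$, the derivative of $\cT$ is invertible for the iteration. For the flow it is invertible because it is the propagator of a linear equation with bounded coefficients.

Let $\bar U\in\mathcal O$ be an equilibrium with $\Phi(\bar U)>0$. Put $\bar M=M(\bar U)$ and $\cJ=\cK R'(\bar U)$, and use the equivalent inner product
\[
[X,Y]=\tr(\bar M^{-1}X^\top\cK^{-1}Y).
\]
Differentiating \eqref{grad} gives $\Phi''(\bar U)[X,Y]=-2[\cJ X,Y]$, so $\cJ$ is self-adjoint. By \eqref{DR}, it is a compact perturbation of the negative definite operator $-\cK\cL$. Its positive spectrum therefore consists of finitely many eigenvalues.

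This part of the spectrum is not empty. Indeed, $\rho_j<a_j$ for some $j$. The span of $\bar U$ is invariant and contains at most $j-1$ independent eigenfunctions with eigenvalues above $\rho_j$. Hence there is a unit eigenfunction $v$, orthogonal to this span, with eigenvalue $a>\rho_j$. Let $\bar Me=\rho_je$ with $\|e\|=1$. For $X=ve^\top$, \eqref{DR} gives $[\cJ X,X]=(a-\rho_j)/\rho_j>0$.

Let $P_+$ be the spectral projection for the positive spectrum of $\cJ$, and let $P_-$ be the complementary projection. In this paragraph, norms are those of $[\cdot,\cdot]$. The derivative $\cT'(\bar U)$ is $e^{\cJ}$ or $1+\tau\cJ$. It expands the range of $P_+$ by a factor of at least some $\mu>1$, and it does not expand the range of $P_-$. Choose an open ball $B\subset\mathcal O$ about $\bar U$ on which $\|\cT'-\cT'(\bar U)\|\leqslant\epsilon=(\mu-1)/8$. Suppose that the difference $X$ of two points of $B$ lies in the open cone $\|P_+X\|>\|P_-X\|$. Then the difference $X_1$ of their images satisfies
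\[
\|P_+X_1\|\geqslant(\mu-2\epsilon)\|P_+X\|>(1+2\epsilon)\|P_+X\|\geqslant\|P_-X_1\| .
\]
The difference thus stays in the cone and grows geometrically while both orbits remain in $B$. Hence the set $S_B$ of points whose forward orbit stays in $B$ is thin.

By separability, countably many such balls $B_k$ cover all equilibria with $\Phi>0$. By Theorem~\ref{thm:conv}, every $U_0$ with $\Phi(U_\infty)>0$ lies in $\bigcup_{k,n}\cT^{-n}(S_{B_k})$. Lemma~\ref{lem:thin} gives the first assertion. The rates follow from Lemma~\ref{lem:loj}, \eqref{diss} and Lemma~\ref{lem:descent}.
\end{proof}

\subsection{Global rate of convergence}
\begin{theorem}\label{thm:rate}
Suppose that the shift lies in the gap, and let $U_0\in\cU$. Then the flow satisfies
\begin{equation}\label{rateflow}
\Xi(U(t))\leqslant e^{-2\gamma t/\kappa}\,\Xi(U_0),\qquad t\geqslant0,
\end{equation}
and the iteration with steps \eqref{step} satisfies
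\begin{equation}\label{rateiter}
\Xi(U_{n+1})\leqslant\Big(1+\frac{2\gamma\tau_n}{5\kappa}\Big)^{-1}\Xi(U_n),\qquad n\geqslant0 .
\end{equation}
If $\lambda_{N+1}=0$ and $\cK=\kappa^{-1}\cL^{-1}$, the factor in \eqref{rateflow} cannot be improved for any $t$.
\end{theorem}
\begin{proof}
By \eqref{diss} and \eqref{key},
\[
\dot\Xi=e^\Phi\dot\Phi\leqslant-\frac{2\gamma}\kappa(e^\Phi-1)=-\frac{2\gamma}\kappa\Xi,
\]
which proves \eqref{rateflow}.

For the iteration, put $\Xi=\Xi(U_n)$, $x=\Xi/(1+\Xi)$ and $\beta=2\gamma\tau_n/(5\kappa)$. Since $\gamma\tau_n/\kappa<1$, Lemma~\ref{lem:descent} and \eqref{key} give $\Phi(U_{n+1})\leqslant\Phi(U_n)-\beta x$. Hence
\[
\Xi(U_{n+1})\leqslant\frac{1+\Xi}{1+\beta x}-1=\Xi\Big(1-\frac\beta{1+\beta x}\Big)\leqslant\frac\Xi{1+\beta}.
\]

For sharpness, take $U=(v_1,\dots,v_{N-1},v_N+yv_{N+1})$ with $y\in\mathbb R$. Then $M=\Lambda$ and $\Phi=y^2$, and the flow reduces to $\dot y=-\gamma y/\kappa$. Thus $\Xi(U(t))/\Xi(U_0)\to e^{-2\gamma t/\kappa}$ as $y(0)\to0$.
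\end{proof}

\begin{remark}
In the last example, one step of the iteration multiplies $\Phi$ by $(1-\gamma\tau_n/\kappa)^2$. So \eqref{rateiter} loses a factor of about five in the rate.

The proof of \eqref{rateflow} needs only $c>|\lambda_1|$. In terms of the eigenvalues $\ell_i$ of $\cL$, the shift with $\lambda_{N+1}=0$ gives $\gamma=1-\ell_N/\ell_{N+1}$. This is the relative gap that governs exact block inverse iteration.
\end{remark}

The step bound \eqref{step} becomes an absolute constant if we add a polynomial corrector, in the spirit of \cite{wz2}.

\begin{corollary}\label{cor:count}
Suppose that the shift lies in the gap, $U_0\in\cU$ and $0<\eta<1$.
\begin{itemize}
\item[(1)] With the largest steps allowed by \eqref{step}, the iteration reaches $\Xi\leqslant\eta$ within $O\big((\kappa/\gamma)[(1+\Phi(U_0))^3+\log(1/\eta)]\big)$ steps.
\item[(2)] Suppose that $U_0^\top U_0\leqslant I$, that $\tau_n=1/16$, and that each step is followed by $U\mapsto\frac12U(3I-U^\top U)$. Then $U_n^\top U_n\leqslant I$ and
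\[
\Xi(U_n)\leqslant\Big(1+\frac\gamma{40\kappa}\Big)^{-n}\Xi(U_0).
\]
\end{itemize}
Here and below, the constants in $O(\cdot)$ bounds on times and step counts are absolute.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

If every column of $U_0$ has an error of order one, then $\log\Xi(U_0)$ is proportional to $N$. The next theorem shows that the flow does not pay this factor in time. We write $\log_+x=\max\{0,\log x\}$.

\begin{theorem}\label{thm:many}
Suppose that $\gamma_0=\min\{a_N,-a_{N+1}\}>0$. Let $U_0\in\cU$ satisfy $M(U_0)\geqslant m_0I$ with $m_0>0$, and put $t_1=(4\kappa/\gamma_0)\log_+(1/m_0)$. Then the flow satisfies
\[
\Phi(U(t))\leqslant\Phi(U_0)\exp\Big(-\frac{\gamma_0(t-t_1)}{4\kappa^{3/2}}\Big),\qquad t\geqslant t_1 .
\]
\end{theorem}
\begin{proof}
Put $m_*=\gamma_0/(4\sqrt\kappa)$, and let $m(t)$ be the smallest eigenvalue of $M(U(t))$. Suppose that $m\leqslant m_*$ and $Me=me$ with $\|e\|=1$. Set
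\[
y=Ue=\sum_iy_iv_i,\qquad r=Re=(\cA-m)y,\qquad w=\langle r,\cK r\rangle^{1/2}.
\]
Since $|a_i-m|\geqslant\gamma_0/2$ for all $i$, we have $m\|y\|_*\leqslant\|r\|_*/(2\sqrt\kappa)\leqslant w/2$. By \eqref{P},
\[
e^\top\dot Me=2\langle r+my,\cK r\rangle\geqslant2w^2-2m\|y\|_*w\geqslant w^2\geqslant\kappa^{-1}\|r\|_*^2 .
\]
Moreover,
\[
\|r\|_*^2\geqslant\frac14\sum_{i\leqslant N}a_i^2y_i^2\geqslant\frac{\gamma_0}4\langle\cA y,y\rangle=\frac{\gamma_0}4m .
\]
The right derivative of $m(t)$ is the minimum of $e^\top\dot Me$ over such vectors $e$. It is therefore at least $\gamma_0m/(4\kappa)$ whenever $m\leqslant m_*$. Hence $M\geqslant m_*I$ for $t\geqslant t_1$.

For these times, the inequality $x-2+x^{-1}\geqslant\omega(x)$ gives
\[
\tr\big(T(I-G)^2\big)=\tr\big(M(G-2I+G^{-1})\big)\geqslant m_*\varphi .
\]
Let $\hat\rho_j=\max\{\rho_j,m_*/2\}\leqslant a_j$. Then $\log(a_j/\hat\rho_j)\leqslant2(a_j-\rho_j)/m_*$. Since $T\geqslant m_*G^{-1}$ and $\log_+(x/2)\leqslant\omega(x)$,
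\[
\sum_j\log\frac{\hat\rho_j}{\rho_j}\leqslant\sum_j\log_+\frac{g_j}2\leqslant\varphi .
\]
Together with \eqref{key}, these estimates yield
\[
\Phi\leqslant2\varphi+\frac2{m_*}\sum_j(a_j-\rho_j)\leqslant\frac2{m_*}D .
\]
By \eqref{diss}, $\dot\Phi\leqslant-(m_*/\kappa)\Phi$ for $t\geqslant t_1$, and $\Phi(U(t_1))\leqslant\Phi(U_0)$.
\end{proof}

\subsection{Random initial data}
A random block is usually not admissible. We show that a small one becomes admissible in a controlled time. The use of a small start as an implicit power method is known from matrix factorization \cite{stoger}. Here the power method runs on $\cK\cA$, whose eigenvectors are not the wanted ones. This does no harm, because $\cA$ is positive on the positive spectral subspace of $\cK\cA$, and Theorem~\ref{thm:rate} covers the whole admissible set.

Let $\cK$ be fixed and symmetric, and put $|u|^2=\langle\cK^{-1}u,u\rangle$. Then
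\[
\|u\|_\cL^2\leqslant|u|^2\leqslant\kappa\|u\|_\cL^2 .
\]
In this inner product, $\cK\cA$ is self-adjoint, has norm at most one, and is a compact perturbation of $-\cK\cL$. On the span of $V$ we have $\langle\cA u,u\rangle\geqslant\gamma\|u\|_\cL^2\geqslant(\gamma/\kappa)|u|^2$. Hence $\cK\cA$ has $N$ leading eigenvalues that are at least $\gamma/\kappa$. Let $\Pi$ be the orthogonal projection onto the span of $N$ corresponding orthonormal eigenvectors. We say that $Z\in\cX^N$ has \emph{overlap} $\alpha>0$ if
\[
\alpha\|e\|\leqslant|\Pi Ze|\leqslant|Ze|\leqslant\|e\|\qquad\forall e\in\mathbb R^N .
\]

\begin{lemma}\label{lem:entry}
Let $\cK$ be fixed and symmetric.
\begin{itemize}
\item[(1)] Let $Z_0$ have independent centered Gaussian columns with covariance $\mathcal C$ in $(\cX,|\cdot|)$, where $\Pi\mathcal C\Pi\geqslant\mu\Pi$ and $\mu>0$. Let $0<\delta<1$. With probability at least $1-\delta$, the block $Z=(\delta/(2N\tr\mathcal C))^{1/2}Z_0$ has overlap
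\[
\alpha=\frac{\delta^{3/2}}{3N^2}\Big(\frac\mu{\tr\mathcal C}\Big)^{1/2}.
\]
\item[(2)] Let $Z$ have overlap $\alpha$, let $0<\nu\leqslant\gamma/\kappa$, and put
\[
t_0=\frac1\nu\log\frac3{\nu\alpha^2},\qquad\varepsilon=\frac15e^{-2t_0-2},\qquad U_0=\varepsilon Z .
\]
Run the flow up to time $t_0$, or run $\lceil16t_0\rceil$ steps of the iteration with $\tau_n=1/16$. Then $G\leqslant I$ throughout. At the end, $M\geqslant\varepsilon^2I$ and $\Phi\leqslant2N\log(1/\varepsilon)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:entry}.
\end{proof}

If $\dim\cX=d<\infty$ and $\mathcal C$ has condition number $\chi$, then $\log(1/\alpha)=O(\log(d\chi/\delta))$.

\begin{theorem}\label{thm:random}
Let $\cK$ be fixed and symmetric, and suppose that the shift lies in the gap. Choose $Z$ and $U_0=\varepsilon Z$ as in Lemma~\ref{lem:entry}, with $\nu=\gamma/\kappa$. With probability at least $1-\delta$, the following hold for all $\eta\in(0,1)$.
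\begin{itemize}
\item[(1)] If $\gamma_0>0$, the flow reaches $\Xi\leqslant\eta$ by time
\[
O\Big(\frac{\kappa^2}{\gamma_0^2}\log\frac{\kappa N}{\gamma_0\alpha}+\frac\kappa\gamma\log\frac1\eta\Big).
\]
\item[(2)] With the largest steps allowed by \eqref{step}, the iteration reaches $\Xi\leqslant\eta$ within
\[
O\Big(\frac\kappa\gamma\Big[\Big(\frac{N\kappa}\gamma\log\frac\kappa{\gamma\alpha}\Big)^3+\log\frac1\eta\Big]\Big)
\]
steps. If the corrector of Corollary~\ref{cor:count} is used after the first $\lceil16t_0\rceil$ steps, the exponent $3$ can be replaced by $1$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume that $Z$ has overlap $\alpha$. At the end of the initial phase in Lemma~\ref{lem:entry}, the block is admissible, with $\log(1/\varepsilon)=O(t_0)$ and $\Phi=O(Nt_0)$. Corollary~\ref{cor:count} then gives (2).

For (1), apply Theorem~\ref{thm:many} with $m_0=\varepsilon^2$. After a further time
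\[
O\Big(\frac\kappa{\gamma_0}t_0+\frac{\kappa^{3/2}}{\gamma_0}\log(Nt_0)\Big),
\]
we have $\Phi\leqslant\log2$, that is, $\Xi\leqslant1$. Now apply \eqref{rateflow}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:entry} does not require the shift to lie in the gap, so it can be used to find such a shift. Let $\lambda_N^0$ and $\lambda_{N+1}^0$ be the unshifted eigenvalues, and let $g>0$ be a known lower bound for their difference. For a trial shift $\sigma$, run the initial phase with $\nu=g/(4c\kappa)$ and test whether $M>0$. Success certifies that $\sigma>\lambda_N^0$. If $\sigma\geqslant\lambda_N^0+g/4$ and \eqref{c} holds, success has probability at least $1-\delta$. Bisect a bracketing interval down to length $g/4$, with a new sample for each test, and add $g/4$ to the upper end. Unless a test has failed wrongly, the resulting shift lies in the gap at distance at least $g/4$ from the spectrum.
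\end{remark}

\section{Concluding remarks}
The asymptotic orthogonality of the quasi-Grassmannian flow does not depend on its exact solvability. It persists under every preconditioner satisfying \eqref{P} and under explicit time stepping with mesh-independent steps. When the shift lies in the gap, one inequality gives a sharp rate on the whole admissible set.

The results have three limits. First, for a shift beyond $\lambda_{N+1}$ we obtain convergence to the lowest eigenspace for almost all data and an asymptotic rate, but no bound on the time spent near other invariant subspaces. Second, our bound on the transient is logarithmic in $N$ for the flow but polynomial in $N$ for the iteration. Third, Theorem~\ref{thm:random} assumes exact arithmetic and an initial scale that is exponentially small in $\kappa/\gamma$. We do not know whether a polynomially small scale suffices.

\appendix
\section{Detailed proofs}
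\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
The first three estimates follow from \eqref{split} and the scalar inequalities
\[
\omega(x)\geqslant\frac x2-1,\qquad\omega(x)\geqslant\frac{(x-1)^2}{2\max\{1,x\}},\qquad-\log x\geqslant1-x .
\]
For the fourth, let $p_i$ be the squared norm of the $L^2$ projection of $v_i$ onto the span of $U$. Then $\sum_{i\leqslant N}(1-p_i)=\sum_{i>N}p_i=\|\sin\Theta\|^2$, and
\[
a_1\Phi\geqslant\sum_j(a_j-\rho_j)=\sum_{i\leqslant N}a_i(1-p_i)-\sum_{i>N}a_ip_i\geqslant(a_N-a_{N+1})\|\sin\Theta\|^2 .
\]
On $\{\Phi\leqslant b\}$ the matrix $G$ is bounded, and so are $\|U\|_\cL$ and $M$ by \eqref{adm}. Also $\det M\geqslant e^{-b-N}\det\Lambda$. Hence $M$ is uniformly positive definite there, and the set is closed by continuity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
\begin{proof}
Let $X=\tau\cK R$ and $E=U^\top X$, and let $W$ be the symmetric part of $R^\top\cK R$. For a unit vector $e$, \eqref{norms} and \eqref{adm} give $\|Re\|_*\leqslant\sqrt s+s^{3/2}/\sqrt2$. With \eqref{P}, we get
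\begin{equation}\label{Wb}
W\leqslant3s^3I,\qquad X^\top\cL X\leqslant\tau^2W,\qquad X^\top X\leqslant2\tau^2W,\qquad E^\top E\leqslant2s\tau^2W .
\end{equation}
This proves the last assertion of the lemma. It also gives
\[
\|E\|_2\leqslant\sqrt6\,s^2\tau<\frac12,\qquad E^\top ME\leqslant s^2\tau^2W\leqslant\frac\tau{16}W .
\]

Put $\tilde M=(I+E)^\top M(I+E)>0$. Substituting $\cA U=R+UM$ into $M_+=M(U_+)$, we obtain
\begin{equation}\label{congr}
M_+=\tilde M+2\tau W-E^\top ME+X^\top\cA X\geqslant\tilde M+\frac{15}8\tau W,
\end{equation}
where we used $\cA\geqslant-\cL$. Thus $U_+\in\cU$.

Let $x_1\geqslant\dots\geqslant x_N\geqslant0$ be the eigenvalues of $\tau M^{-1/2}WM^{-1/2}$. We have
\[
\tilde M\leqslant2M+2E^\top ME\leqslant2M+\frac\tau8W .
\]
For $Q\geqslant0$, the function $B\mapsto\log\det(B+Q)-\log\det B$ is nonincreasing on positive definite matrices. Hence \eqref{congr} yields
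\[
\log\frac{\det M_+}{\det\tilde M}\geqslant\log\frac{\det(2M+2\tau W)}{\det(2M+\tau W/8)}=\sum_i\log\frac{1+x_i}{1+x_i/16}.
\]
The power series of the logarithm gives $\log\det(I+E)\geqslant\tr E-\|E\|^2$. Since $\tr(U_+^\top U_+)=\tr G+2\tr E+\|X\|^2$, the terms $2\tr E$ cancel, and
\[
\Phi(U_+)-\Phi(U)\leqslant\|X\|^2+2\|E\|^2-\sum_i\log\frac{1+x_i}{1+x_i/16}.
\]

The $i$th largest eigenvalue of $\tau W$ is at most $\|M\|_2x_i\leqslant sx_i/2$, and it is also at most $3s^3\tau$. By \eqref{Wb},
\[
\|X\|^2+2\|E\|^2\leqslant6s\tau^2\tr W\leqslant\sum_i\min\Big\{\frac{3x_i}{16},\frac{18}{256}\Big\}.
\]
If $x_i\leqslant1$, the net decrease due to the index $i$ is at least $(\log2-\frac14)x_i\geqslant\frac25x_i$. If $x_i\geqslant1$, it is at least $\log\frac{32}{17}-\frac{18}{256}\geqslant\frac25$. Finally, $\sum_i\min\{1,x_i\}\geqslant\min\{1,\sum_ix_i\}$, and $\sum_ix_i\geqslant\tau D(U)/\kappa$ by \eqref{P}.
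\end{proof}

\subsection{Proof of Lemma~\ref{lem:loj}}\label{app:loj}
\begin{proof}
Let $U$ be close to $\bar U$. By \eqref{adm}, $\|I-G\|\leqslant C\|R\|_*$, and so $\varphi\leqslant C\|R\|_*^2$. For $Q=UG^{-1/2}$,
\[
\cA Q-QT=\big(R+U(I-G^{-1})M\big)G^{-1/2}.
\]
Hence each normalized Ritz pair $(\rho_j,q)$ satisfies $\|(\cA-\rho_j)q\|_*\leqslant C\|R\|_*$.

The number $\bar\rho_j=\rho_j(\bar U)$ is an isolated eigenvalue of $\cA$, and $\rho_j$ is close to it. Thus $|a_i-\rho_j|\geqslant C^{-1}(1-a_i)$ whenever $a_i\neq\bar\rho_j$. The part $q^\perp$ of $q$ orthogonal to the eigenspace of $\bar\rho_j$ therefore satisfies $\|q^\perp\|_\cL\leqslant C\|R\|_*$. It follows that
\[
|\rho_j-\bar\rho_j|=|\langle(\cA-\bar\rho_j)q^\perp,q^\perp\rangle|\leqslant C\|R\|_*^2 .
\]
The first assertion now follows from \eqref{split}.

For the second, note that $\Phi$ and $D$ are invariant under right multiplication by orthogonal matrices. By polar decomposition of $V^\top U$, we may assume that $U=V+X$, where $X$ is small and $B=V^\top X$ is symmetric. For $i>N$, let $y_{ij}$ be the coefficient of $v_i$ in the $j$th column of $X$. By \eqref{grad} and \eqref{DR}, up to terms of order $\|X\|_\cL^3$,
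\begin{align*}
\Phi&=2\|B\|^2+\sum_{j\leqslant N<i}\frac{a_j-a_i}{a_j}\,y_{ij}^2,\\
D&=4\sum_{i,j\leqslant N}\frac{a_j}{1-a_i}B_{ij}^2+\sum_{j\leqslant N<i}\frac{(a_j-a_i)^2}{a_j(1-a_i)}\,y_{ij}^2 .
\end{align*}
For $j\leqslant N<i$ we have $(a_j-a_i)/(1-a_i)\geqslant\gamma_1>0$. So the first form is bounded below by a positive multiple of $\|X\|_\cL^2$, and the second form is at least $\gamma_1$ times the first.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:thin}}\label{app:thin}
\begin{proof}
Let $S$ be thin with cone $\Gamma$. Since $\Gamma$ is open, the closure of $S$ is thin with the same cone. It meets every line with direction in $\Gamma$ at most once, so it has empty interior. The Cameron--Martin space of a nondegenerate Gaussian measure is dense, and hence contains some $h\in\Gamma$. The conditional measures on the lines parallel to $h$ are nondegenerate one-dimensional Gaussians \cite{bogachev}. Thus the closure of $S$ is null.

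Let $f$ be $C^1$ with $f'(U)$ invertible, and choose $h$ with $f'(U)h\in\Gamma$. Suppose that $U_1$ and $U_2$ lie in a small ball about $U$, and that $U_1-U_2=rh_1$ with $r>0$ and $h_1$ close to $h$. Then $(f(U_1)-f(U_2))/r$ is close to $f'(U)h$, and so it lies in $\Gamma$. Hence the part of $f^{-1}(S)$ in this ball is thin. By separability, countably many such balls cover the domain of $f$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:count}}\label{app:count}
\begin{proof}
By Lemma~\ref{lem:basic}, the largest steps satisfy $\tau_n\geqslant1/(64(1+\Phi(U_n))^2)$. Since $\Xi(U_0)\leqslant e^{\Phi(U_0)}$, \eqref{rateiter} gives $\Xi\leqslant1$ after $O((\kappa/\gamma)(1+\Phi(U_0))^3)$ steps. From then on $\tau_n\geqslant1/256$, which proves (1).

For (2), suppose that $G\leqslant I$ before a step. By the last assertion of Lemma~\ref{lem:descent}, the eigenvalues of $G$ after the step lie in $(0,4/3]$. The corrector preserves the span, and hence $\psi$. It maps each eigenvalue $x$ of $G$ to
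\[
\tilde x=\frac{x(3-x)^2}4=1-\frac{(x-1)^2(4-x)}4\leqslant1 .
\]
If $x\leqslant1$, then $x\leqslant\tilde x\leqslant1$, so $\omega(\tilde x)\leqslant\omega(x)$. If $1<x\leqslant4/3$, then $1-\tilde x\leqslant(x-1)/4\leqslant1/12$, and
\[
\omega(\tilde x)\leqslant\frac{(1-\tilde x)^2}{2\tilde x^2}\leqslant\frac{(x-1)^2}{2x}\leqslant\omega(x).
\]
Thus the corrector restores $G\leqslant I$ and does not increase $\Phi$. The claim follows from \eqref{rateiter}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entry}}\label{app:entry}
\begin{proof}
(1) By Markov's inequality, $|Z_0|^2\leqslant2N\tr\mathcal C/\delta$ with probability at least $1-\delta/2$. In an orthonormal basis of the range of $\Pi$, we have $\Pi Z_0=(\Pi\mathcal C\Pi)^{1/2}B$, where $B$ is a standard Gaussian matrix of order $N$. If $\sigma_{\min}(B)\leqslant x$, then some column of $B$ is within $\sqrt Nx$ of the span of the others. This has probability at most $N^{3/2}x$. The claim follows on taking $x=\delta/(2N^{3/2})$.

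(2) We treat both cases together. For the iteration, put $\tau=1/16$ and $t=n\tau$. Let $\bar t\in[t_0,t_0+1]$ be the final time. Let $Y(t)$ be $e^{t\cK\cA}Z$ or $(1+\tau\cK\cA)^nZ$, respectively, and write $|U|_{\rm op}=\max_{\|e\|=1}|Ue|$. Then $|Y(t)|_{\rm op}\leqslant e^t$.

On the range of $\Pi$, the linear evolution multiplies squared norms by at least $e^{\nu t}$, because $(1+\tau\nu)^2\geqslant e^{\tau\nu}$. On the negative spectral subspace of $\cK\cA$ it is a contraction. The remaining spectral subspace contributes nonnegatively to $M(Y)$. Hence
\begin{equation}\label{lin}
M(Y(\bar t))\geqslant(\nu\alpha^2e^{\nu\bar t}-1)I\geqslant2I .
\end{equation}

By \eqref{P} and \eqref{norms}, the nonlinear term satisfies $|\cK UM|_{\rm op}\leqslant2|U|_{\rm op}^3$. Suppose that $|U(r)|_{\rm op}\leqslant2\varepsilon e^r$ for $r<t$. Duhamel's formula, or its discrete form, gives
\[
|U(t)-\varepsilon Y(t)|_{\rm op}\leqslant16\varepsilon^3e^t\int_0^te^{2r}\,\dd r\leqslant8\varepsilon^3e^{3t}.
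\]
For $t\leqslant\bar t$ we have $8\varepsilon^2e^{2t}\leqslant8/25$. Hence the solution exists up to time $\bar t$, and the bound $|U(t)|_{\rm op}\leqslant2\varepsilon e^t$ persists. In particular, $\|G\|_2\leqslant2|U|_{\rm op}^2\leqslant1$.

At time $\bar t$,
\[
\|M(U)-\varepsilon^2M(Y)\|_2\leqslant8\varepsilon^3e^{3\bar t}\cdot3\varepsilon e^{\bar t}\leqslant\varepsilon^2 .
\]
With \eqref{lin}, this gives $M(U)\geqslant\varepsilon^2I$. Since $\tr(G-I)\leqslant0$ and $\det\Lambda\leqslant1$, we conclude that $\Phi(U)\leqslant2N\log(1/\varepsilon)$.
\end{proof}

\end{document}
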